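\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}[Prop]{Theorem}
\newtheorem{Claim}[Prop]{Claim}
\newenvironment{Proof}{\medskip\noindent\textbf{Proof.} }{\hspace*{0mm}\hfill$\Box$\medskip}

\def\Expect{{\mathbf E}}
\def\Reg{\mathrm{Reg}}
\def\poly{\mathrm{poly}}
\def\PP{{\mathcal P}}
\def\QQ{{\mathcal Q}}
\def\EE{{\mathcal E}}
\def\Search{\mathrm{Search}}
\def\Rough{\mathrm{Rough}}
\def\Find{\mathrm{Find}}
\def\ii{\hspace*{1.5em}}

\title{Nearly Square-Root Regret for Adaptive Bandit Routing\\ in Arbitrary Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online shortest path problem is the standard example of geometric online
optimization. With bandit feedback, the known efficient strategies need an
acyclic graph or permission to run in loops. For simple paths in a general
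directed graph, even the linear span of the decisions is NP-hard to compute.
We show that the optimal regret exponent $\frac12$ can nevertheless be reached in
quasi-polynomial time. For every directed graph on $n$ vertices and arbitrary
nonnegative costs chosen by an adaptive adversary, our strategy plays only simple
paths and has expected regret $\sqrt T\,(n\log T)^{O(\log\log T)}$ with respect
to the best path in hindsight. For each fixed $\varepsilon>0$, a variant has regret
$\poly(n)\,T^{\frac12+\varepsilon}$. If the arc costs are bounded away from zero,
we obtain regret of order $\sqrt T$ up to logarithms, and the quasi-polynomial part
of the running time depends only polylogarithmically on $T$.
\end{abstract}

\section{Introduction}\label{secIntro}

In the online shortest path problem, a \emph{master} algorithm selects a path
between two given vertices in each round, while an adversary assigns nonnegative
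costs to the arcs. The master wants a small \emph{regret}, that is, a small excess
cost over the best fixed path. If all arc costs are revealed after each round,
Follow the Perturbed Leader (FPL) achieves regret $\poly(n)\sqrt T$ with one
shortest path computation per round \cite{KV05}. This works in every directed graph.

In the \emph{bandit} case only the total cost of the selected path is revealed.
The first strategies \cite{AK04,MB04,GLLO07} reserved some rounds for exploration
and had regret of order $T^{\frac23}$ or worse. Poland \cite{Pol05} obtained the
rate $\sqrt T$ for FPL in the multi-armed bandit problem. He asked under which
conditions this rate is attainable in geometric online optimization, for which his
example was the shortest path problem. Much has been achieved since. The rate
$\sqrt T$ is always attainable if running time is disregarded \cite{DHK07}.
It is attainable efficiently on tractable convex sets \cite{AHR08,LLWZ20}, and by
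FPL itself if one can optimize linear functions with coefficients of both signs
\cite{Wei26}. For acyclic graphs, Maiti et al.\ \cite{MFJRF25} give an efficient and
nearly minimax strategy against adaptive adversaries.

These efficient strategies do not cover simple paths in a graph with cycles.
Bandit estimates of arc costs may be negative, and then finding the leader is
NP-hard. There are strategies which optimize only nonnegative costs
\cite{KKL09,HHLL18}, but their regret bound is $T^{\frac23}$, and they must be given a
basis for exploration. Such a basis is out of reach as well, since it is NP-complete
to decide whether a given arc lies on a simple path between the two terminals
\cite{FHW80}. The usual remedy is to admit walks of bounded length
\cite{AK04,MFJRF25}. This changes the problem: the master must actually travel
around the loops in order to get the feedback it needs. For simple paths in general
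directed graphs, we know of no published strategy with subexponential running time
and regret $\poly(n)\,T^{1-\Omega(1)}$.

In this work, we attain the optimal exponent $\frac12$ in quasi-polynomial time.
Section \ref{secSearch} gives a procedure which finds a nearly shortest path from
approximate costs of simple paths. It needs these costs only for paths which
already look good under a coarser measurement. Exploring such paths is cheap,
so they can be explored often and measured precisely. Section \ref{secMaster}
iterates this idea against an adaptive adversary. With $k$ exploration rates we
obtain the exponent $2^k/(2^{k+1}-1)$, that is,
$\frac23,\frac47,\frac8{15},\ldots$, and our main result follows for
$k\approx\log\log T$. Section \ref{secPositive} treats costs bounded away from zero.

Some ingredients are taken from other work. The same sequence of exponents occurs
for stochastic bandits with few switches or batches \cite{CDS13,PRCS16}. Betting
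against a baseline at almost no risk follows \cite{EKMW08,KP11,SNL14}. Paying
for restarts by negative regret is an idea used in \cite{BLE17}. Our pools of
exploration paths are a variant of the spanners of \cite{AK04}.

\section{Shortest paths: rough $\Rightarrow$ precise}\label{secSearch}

Fix a directed graph with $n$ vertices and $m\le n^2$ arcs, a source $s$ and a
destination $d\ne s$. A \emph{path} is always simple, and we identify it with its
vertex set or with its incidence vector in $\{0,1\}^m$ as convenient. Let
$\PP\neq\emptyset$ be the set of paths from $s$ to $d$. In round $t$ the adversary
chooses arc costs $c_t\ge0$ with $c_t(P)\le1$ for all $P\in\PP$. This choice may
depend on all past actions and past randomness of the master. The master selects
$P_t\in\PP$ and observes only $c_t(P_t)$. Its regret is
\[
\Reg_T=\sum_{t=1}^T c_t(P_t)-\min_{P\in\PP}\sum_{t=1}^Tc_t(P).
\]
We will bound $\Expect\,\Reg_T$, so the minimum is inside the expectation.
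We assume that $T\ge4$ is known; otherwise the doubling trick applies.
Running times count arithmetic operations and solutions of linear or convex
programs of polynomial size.

This section concerns a single cost vector $w\ge0$. The Bellman--Ford algorithm
compares two paths $Q,Q'$ from $s$ to the same vertex $v$. We can imitate this if
$Q$ and $Q'$ have a common continuation to $d$. Otherwise the comparison may be
impossible. For instance, take the arcs $sz,sz',zd,z'd$ and $zv,vz,z'v,vz'$. Moving
cost from $vz'$ to $zv$ changes the cost of $szv$, but not that of any path in $\PP$.
In such a case, however, every continuation of $Q$ runs into $Q'$, and we can
compare at the vertex where it does. Finding a good continuation is again a shortest
path problem. The key point will be that it may be solved with \emph{twice the error}.

The subproblems are described by \emph{frames} $F=(A,U,S)$. Here $A$ is a path from
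$s$ to some vertex $a$, $S$ is a path from some vertex $b$ to $d$, and $U$ is a
vertex set with $A\cap U=\{a\}$, $S\cap U=\{b\}$ and
$A\cap S\subseteq\{a\}\cap\{b\}$. A \emph{route} of $F$ is a path $M$ from $a$ to
$b$ inside $U$. Then the concatenation $F[M]=AMS$ belongs to $\PP$. In the
\emph{full frame}, $A=s$, $S=d$, and $U$ contains all vertices. We write $|M|$ for
the number of arcs of $M$.

Besides $w$, there is a second vector $g$ of arc costs in $[0,\infty]$, the
\emph{guard}, which determines the paths we can measure. Neither vector is known.
We have access to functions $\hat w,\hat g:\PP\to\mathbb R\cup\{\infty\}$ and to a
procedure $\Rough(F)$, which returns a route of $F$ or fails. For some numbers
$\delta,B,\alpha\geq0$ we assume the following.
\begin{itemize}
\item[(H1)] There are constants $\kappa,\kappa'$ such that every finite value
$\hat w(P)$ is within $\delta$ of $w(P)+\kappa$, and every finite value $\hat g(P)$
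is within $\delta$ of $g(P)+\kappa'$.
\item[(H2)] Both values are finite if $g(P)\le B$.
\item[(H3)] If $F$ has a route $\Gamma$ with $g(F[\Gamma])\le B$, then $\Rough(F)$
returns a route $M$ with $g(M)\le g(\Gamma)+\alpha$.
\end{itemize}

\begin{figure}[t!]
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
If $a=b$ Then return the trivial route\\
set $M_0=\Rough(F)$; fail if this call fails or $\hat g(F[M_0])=\infty$\\
If $r=0$ Then return $M_0$\\
let $\QQ$ consist of the trivial path $a$\\
For $i=1,\ldots,n-1$\\
\ii for each $v\ne b$, select leaders among the members of $\QQ$ ending at $v$\\
\ii For each leader $Q$ and each extension $Q^+$ of $Q$ by one arc into $U\setminus Q$\\
\ii\ii set $M=\Rough(AQ^+,U\setminus Q,S)$\\
\ii\ii If this succeeds and $\hat g(F[Q^+M])\le\hat g(F[M_0])+2ih$ Then add $Q^+$ to $\QQ$\\
return a member $Q$ ending at $b$ with least $\hat w(F[Q])$; fail if there is none
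\end{minipage}}
\caption{The procedure $\Search_r(F)$ for $F=(A,U,S)$. The parameter $h$ is the
same in all recursive calls.}
\label{figSearch}
\end{center}
\end{figure}

The procedure $\Search_r$ is specified in Figure \ref{figSearch}. It grows a family
$\QQ$ of paths starting at $a$, which is closed under taking initial segments.
It remains to explain the leaders. Let $Q\ne Q'$ be members ending at the
same vertex $v\ne b$. For each $z\in(Q'\setminus Q)\cup\{v\}$, let $Q'_z$ be the
initial segment of $Q'$ up to $z$, and compute
\begin{align*}
S_z&=\Rough\big(AQ'_z,\ (U\setminus(Q\cup Q'))\cup\{z\},\ S\big),\\
M_z&=\Search_{r-1}\big(AQ,\ (U\setminus(Q\cup S_z))\cup\{v,z\},\ S_zS\big).
\end{align*}
Thus $M_z$ leads from $v$ to $z$, and $S_z$ leads from $z$ to $b$. Define
\[
D(Q,Q')=\min_z\big\{\hat w(F[QM_zS_z])-\hat w(F[Q'_zS_z])\big\}.
\]
The minimum is over those $z$ for which both calls succeed and both values are
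finite, and it is $\infty$ if there are none. Since $w\ge0$, (H1) gives
\begin{equation}\label{eqFloor}
D(Q,Q')\ge w(Q)-w(Q')-2\delta .
\end{equation}
Say that $Q'$ \emph{beats} $Q$ if $D(Q',Q)\le D(Q,Q')$. Among any set of members
ending at $v$, one beats at least half of the others. Make it a \emph{leader},
set it aside with those it beats, and repeat. This gives at most
$1+\log_2|\QQ|=O(n\log n)$ leaders at $v$, and every other member ending at $v$
is beaten by a leader. Hence $|\QQ|=n^{O(1)}$, and $\Search_r$ makes $n^{O(r+1)}$
steps and calls to $\hat w$, $\hat g$ and $\Rough$.

\begin{Prop}\label{propSearch}
Assume (H1)--(H3) and $w(P)\le R$ for all $P\in\PP$. Let $\Gamma$ be a route of
$F=(A,U,S)$ such that
\[
g(\Gamma)+\alpha+2\delta\le h\quad\mbox{and}\quad g(A)+g(S)+5nh(r+1)\le B.
\]
Then $\Search_r(F)$ returns a route $M$ with $g(M)\le2nh$ and
\[
w(M)\le w(\Gamma)+\psi_r|\Gamma|,\qquad\mbox{where }\psi_r=2^{-r}R+8\delta .
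\]
\end{Prop}

\begin{Proof}
We may assume $a\ne b$. By (H2) and (H3), $M_0$ exists, $\hat g(F[M_0])$ is finite,
and $g(M_0)\le h-2\delta$. This settles $r=0$. Let $r\ge1$ and proceed by induction.
By (H1), a member added in pass $i$ satisfies
\begin{equation}\label{eqGuard}
g(Q^+)\le g(M_0)+2ih+2\delta\le(2i+1)h\le2nh .
\end{equation}
Every path of $\PP$ used below has guard at most $g(A)+g(S)+5nh\le B$, so that
(H2) and (H3) apply to it.

Write $\Gamma=v_0\ldots v_\ell$, let $\Gamma[j,p]$ be its part from $v_j$ to $v_p$,
and put $\varphi=\frac12\psi_{r-1}+2\delta$. Call a member $Q$ \emph{good at $j$} if
it ends at $v_j$ and $w(Q)\le w(\Gamma[0,j])+\varphi j$. The trivial path is good
at $0$. At the beginning of pass $i$, let $j$ be the largest index with a good
member $Q$, and suppose that $j<\ell$. We show that the pass adds a member which is
good at $j+1$. Note that $Q$ contains no $v_p$ with $p>j$, since its initial segment
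would be good at $p$.

We first find a leader $Q'$ ending at $v_j$ with
\begin{equation}\label{eqLeader}
w(Q')\le w(Q)+2\delta .
\end{equation}
If $Q$ is a leader, take $Q'=Q$. Otherwise let $Q'$ be a leader which beats $Q$, and
let $J=\{p\ge j:v_p\in Q'\}$.

There is a $p\in J$ such that, for $z=v_p$, the path $S_z$ exists, has guard at most
$nh$, and meets $\Gamma[j,p]$ only in $z$. To see this, start with $p=\max J$. Then
$\Gamma[p,\ell]$ is a route of the frame defining $S_z$, so $S_z$ exists and
$g(S_z)\le h$. Suppose that $S_z$ contains some $v_q$ with $j\le q<p$. Then
$q\notin J$. Let $p'$ be the largest element of $J$ below $q$, and $z'=v_{p'}$.
Follow $\Gamma$ from $z'$ to $v_q$ and then $S_z$ to $b$. This walk avoids
$Q\cup Q'$ after its first vertex, so it contains a route of the frame defining
$S_{z'}$. Hence $S_{z'}$ exists and
$g(S_{z'})\le g(\Gamma)+g(S_z)+\alpha\le g(S_z)+h$. Replace $p$ by $p'$. After fewer
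than $n$ replacements we have the desired index.

For this index, $\Gamma[j,p]$ is a route of the frame defining $M_z$. The two fixed
parts of that frame have total guard at most $g(A)+g(S)+3nh$. By induction, $M_z$
exists, $g(M_z)\le2nh$, and $w(M_z)\le w(\Gamma[j,p])+\psi_{r-1}(p-j)$. Using
(\ref{eqFloor}) with $Q$ and $Q'$ exchanged, we get
\[
w(Q'_z)-w(Q)-2\delta\le D(Q',Q)\le D(Q,Q')\le w(Q)+w(M_z)-w(Q'_z)+2\delta .
\]
Therefore
\begin{equation}\label{eqHalf}
w(Q'_z)\le w(Q)+\tfrac12w(M_z)+2\delta .
\end{equation}
If $p>j$, this makes $Q'_z$ good at $p$, contrary to the choice of $j$. So $p=j$,
the route $M_z$ is trivial, and (\ref{eqHalf}) is (\ref{eqLeader}).

By (\ref{eqLeader}), $w(Q')\le w(\Gamma[0,j])+\varphi(j+1)$. Hence $Q'$ too contains
no $v_p$ with $p>j$. Let $Q^+$ be its extension to $v_{j+1}$. By (\ref{eqGuard}) we
have $g(Q')\le(2i-1)h$. As $\Gamma[j+1,\ell]$ is an available route, $\Rough$ returns
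$M$ with $g(Q^+M)\le(2i-1)h+g(\Gamma)+\alpha\le2ih-2\delta$. Thus $Q^+$ is added, and
it is good at $j+1$.

After $n-1$ passes some member is good at $\ell$. The final selection loses at most
$2\delta$, and $\varphi+2\delta=\psi_r$. The bound on $g(M)$ is (\ref{eqGuard}).
\end{Proof}

\section{A strategy with several exploration rates}\label{secMaster}

The master has \emph{levels} $j=1,\ldots,k$. Level $j$ measures cumulative costs to
precision $\Delta_j$, where
\[
\rho=T^{1/(2^{k+2}-2)},\qquad \Delta_j=\sqrt T\,\rho^{\,2^{k-j+1}-1}
\quad(0\le j\le k).
\]
So $\Delta_0=T$ and $\Delta_k=\rho\sqrt T=T^{2^k/(2^{k+1}-1)}$. Level $j$ will explore
only paths whose excess cost is about $\Delta_{j-1}$ or less. Let $K$ be the least
integer with $K\ge\max\{2,\ln T\}$ and $2^K>(K+1)^m$. The exploration and learning
rates are
\[
\gamma_j=\frac{500K^3T}{\Delta_j^2},\qquad \eta_j=\frac{16K}{\Delta_j}.
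\]
Observe that $\gamma_j\Delta_{j-1}=500K^3\Delta_k$ for all $j$. We also put
\[
r=\lceil\log_2T\rceil,\quad \alpha=10kn,\quad \chi=100k^2n^2(r+1),
\]
\[
B_j=\chi^{2(k-j)+1},\quad \theta_j=\chi B_j,\quad \Theta=2B_0 .
\]

\paragraph{Pools and runs.}
Level $j$ keeps a \emph{pool} $Y_j\subseteq\PP$, initially empty. The pool
\emph{covers} a path $P$ if $P=\sum_{y\in Y_j}\xi_yy$ with all $|\xi_y|\le1$. Only
uncovered paths are ever added. By the choice of $K$, any $K$ vectors in
$\{0,1\}^m$ have two equal subset sums. So they satisfy a nontrivial linear relation
with coefficients in $\{-1,0,1\}$. Consequently $|Y_j|<K$ at all times.

Time is divided into \emph{runs} of level $j$, during which $Y_j$ is fixed. To
\emph{restart level $j$} means to begin new runs at all levels $j,\ldots,k$ and to
empty $Y_{j+1},\ldots,Y_k$. Thus the runs are nested.

\paragraph{Experts and bets.}
Each level with a nonempty pool keeps a point $\xi^j$ of the polytope
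\[
\Xi_j=\Big\{\xi\in[-1,1]^{Y_j}:\ \sum_y\xi_y=1,\ \ \sum_y\xi_yy\ge0\Big\},
\]
chosen arbitrarily when a run begins. The vector $\sum_y\xi^j_yy$ is a nonnegative
unit flow. Decomposing it and dropping the cycles gives a distribution on $\PP$,
called \emph{expert $j$}. Its mean cost is at most $\sum_y\xi^j_yc_t(y)$. Expert $k$
is the \emph{base}, and $\beta_t$ denotes its mean cost in round $t$. If $Y_k$ is
empty, the base is an arbitrary fixed path. If $Y_j$ is empty for $j<k$, then expert
$j$ copies the base. Each level $j<k$ also bets on its expert against the base. It
has a \emph{wealth} $\omega_j$, which is set to $1/T$ when a run begins.

\begin{figure}[t!]
\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
For $t=1,\ldots,T$\\
\ii set $\hat\beta_t=0$ and $\hat c^j_t(y)=0$ for all $j$ and $y\in Y_j$\\
\ii choose exactly one of the following options, and observe $c_t(P_t)$:\\
\ii\ii with probability $\gamma_j$ (each $j$, each $y\in Y_j$): play $y$, set $\hat c^j_t(y)=c_t(y)/\gamma_j$\\
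\ii\ii with probability $\eta_j\omega_j$ (each $j<k$): play expert $j$\\
\ii\ii with the remaining probability $q_t$: play the base, set $\hat\beta_t=c_t(P_t)/q_t$\\
\ii For each level $j$\\
\ii\ii set $\hat\zeta^j_t=\hat\beta_t-\langle\xi^j,\hat c^j_t\rangle$, or $\hat\zeta^j_t=0$ if $Y_j$ is empty\\
\ii\ii If $j<k$ Then replace $\omega_j$ by $\omega_j(1+\eta_j\hat\zeta^j_t)+1/T$\\
\ii\ii If $Y_j\ne\emptyset$ Then replace $\xi^j$ by the Euclidean projection of $\xi^j-\eta_j\hat c^j_t$ on $\Xi_j$\\
\ii For $j=1,\ldots,k$, stopping at the first restart\\
\ii\ii (\emph{payout}) If $j<k$ and $\eta_j\omega_j>\frac1{4k}$ Then restart level $j$\\
\ii\ii (\emph{purge}) If $j>1$ and $\hat\lambda_{j-1}(y)>2K\Theta$ for some $y\in Y_j$\\
\ii\ii\ii Then empty $Y_j$ and restart level $j$\\
\ii If there was no restart Then perform the audit\\
\ii\ii (\emph{addition}) as soon as it probes, at some level $j$, a path not covered by $Y_j$,\\
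\ii\ii\ii abort the audit, add this path to $Y_j$ and restart level $j$
\end{minipage}}
\caption{The master with $k$ levels.}
\label{figMaster}
\end{center}
\end{figure}

\paragraph{Lags and the audit.}
The master is specified in Figure \ref{figMaster}, in the following terms. For an
interval $I$ within a run of level $j$, the \emph{lag} of a path $P$ and its
estimate are
\[
\lambda_j^I(P)=\frac1{\Delta_j}\sum_{t\in I}\big(c_t(P)-\beta_t\big),\qquad
\hat\lambda_j^I(P)=\frac1{\Delta_j}\sum_{t\in I}
\big(\langle\xi,\hat c^j_t\rangle-\hat\beta_t\big).
\]
The estimate is defined if $Y_j$ covers $P$, and $\xi$ is a fixed choice of
covering coefficients. Note that $\xi\in\Xi_j$, since every path in $\PP$ leaves $s$
exactly once. We omit $I$ if it is the current run up to the present round. To
\emph{probe $P$ at level $j$} means to evaluate $\hat\lambda_j(P)$.

Let $\hat\Lambda_0=0$, and let $\Find_0$ return any route of a frame which has one.
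For $j\ge1$ define
\[
\hat\Lambda_j(P)=\begin{cases}\hat\Lambda_{j-1}(P)+\hat\lambda_j(P)&
\mbox{if }\hat\Lambda_{j-1}(P)\le\theta_j,\\ \infty&\mbox{otherwise,}\end{cases}
\qquad
\tilde\lambda_j(P)=\begin{cases}\hat\lambda_j(P)&
\mbox{if }\hat\Lambda_{j-1}(P)\le\Theta,\\ \infty&\mbox{otherwise.}\end{cases}
\]
Both are evaluated from level 1 upwards, and no probe is made once a threshold is
exceeded. Consider $\Search_r$ with $\Rough=\Find_{j-1}$ and
$\hat g=\hat\Lambda_{j-1}$. With $\hat w=\hat\Lambda_j$ and $h=2B_j$, this defines the
procedure $\Find_j$. With $\hat w=\tilde\lambda_j$ and $h=3n\theta_j$, applied to the
full frame, it defines the \emph{test of level $j$}. The \emph{audit} consists of
the tests of levels $1,\ldots,k$. Their outputs are not used; it only matters whether
they meet an uncovered path.

A path added to $Y_j$, $j>1$, has been probed at all smaller levels and is covered
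there. It remains covered by $Y_{j-1}$ as long as it stays in $Y_j$. So the purge
condition is well defined.

\begin{Theorem}\label{thMain}
For every $k\ge1$ there is a master which plays only paths in $\PP$, has total
running time $n^{O(k\log T)}$, and satisfies, for every directed graph and every
adaptive adversary,
\[
\Expect\,\Reg_T\le(n\log T)^{O(k)}\;T^{\frac12+\frac1{2^{k+2}-2}} .
\]
The implied constants are absolute. In particular, $k=\lceil\log_2\log_2T\rceil$
gives
\[
\Expect\,\Reg_T\le\sqrt T\,(n\log T)^{O(\log\log T)} .
\]
\end{Theorem}

\begin{Proof}
$\Find_j$ and the test of level $j$ make $n^{O(r)}$ calls to $\Find_{j-1}$, and
each probe solves a linear program. This gives the running time. For the regret, put
\[
\Phi=K^{2k}\big(\alpha+1+500kK^4(2K\Theta+3)\big)=(kn\log T)^{O(k)} .
\]
Until the last paragraph of the proof we assume
\begin{equation}\label{eqLarge}
\rho^2\ge64kK\Phi .
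\end{equation}
Then $kK\gamma_j\le\frac14$, and $\eta_j\omega_j\le\frac1{4k}$ at the beginning of
every round. Hence $q_t\ge\frac12$. It follows that $|\hat\zeta^j_t|\le1/\gamma_j$ and
$\eta_j|\hat\zeta^j_t|\le\frac12$, so always $\omega_j\ge1/T$.

We use Freedman's inequality \cite{Fre75}: a sum of martingale differences bounded
by $L$, with total conditional variance at most $\sigma^2$, exceeds $u$ in absolute
value with probability at most $2\exp(-u^2/(2\sigma^2+\frac23Lu))$. Regard each pool
as $K$ slots, whose contents are determined before each round. An empty slot has
cost and estimate zero. Let $\EE$ be the event that for all intervals
$I\subseteq\{1,\ldots,T\}$, all levels $j$ and all slots $y$,
\[
\Big|\sum_I\big(\hat c^j_t(y)-c_t(y)\big)\Big|\le\frac{\Delta_j}{4K},\qquad
\Big|\sum_I(\hat\beta_t-\beta_t)\Big|\le\frac{\Delta_k}4,\qquad
\sum_I\hat\zeta^k_t\le\frac{\Delta_k}4,
\]
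and that each level $j$ explores in at most $2K\gamma_jT$ rounds. The conditional
variances per round in the three sums are at most $1/\gamma_j$, $2$ and
$K/\gamma_k$. The conditional mean of $\hat\zeta^k_t$ is at most zero, because the
base is expert $k$. Since $\gamma_j\Delta_j^2=500K^3T$ and $\Delta_j\le T$, each
inequality fails with probability at most $2e^{-10K}\le2T^{-10}$. By the Chernoff
bound, the same is true for each count. As $kK\le T$, the event $\EE$ has probability
at least $1-1/T$. The four claims below are asserted on $\EE$.

\begin{Claim}\label{clCovered}
Let $I$ be an interval within a run of level $j$, and let $Y_j$ cover $P$. Then
$|\hat\lambda^I_j(P)-\lambda^I_j(P)|\le\frac12$. If the payout condition of level $j$
does not hold at the end of $I$, then $\lambda^I_j(P)\ge-1$.
\end{Claim}

The first assertion is immediate from $\EE$. For the second, let $\xi\in\Xi_j$ be
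the coefficients of $P$. The standard bound for projected gradient descent with
constant step size \cite{Zin03} holds on every interval. Since $\Xi_j$ has squared
diameter at most $4K$, it gives
\[
\sum_I\langle\xi^j_t-\xi,\hat c^j_t\rangle
\le\frac{2K}{\eta_j}+\frac{\eta_j}2\sum_I\|\hat c^j_t\|^2
\le\frac{2K}{\eta_j}+\frac{\eta_jKT}{\gamma_j}\le\frac{\Delta_j}4 .
\]
If $j<k$, the wealth is at least $1/T$ before $I$ and at most $1/(4k\eta_j)\le T$
after $I$. So $\prod_I(1+\eta_j\hat\zeta^j_t)\le T^2$. From $\ln(1+x)\ge x-x^2$ for
$|x|\le\frac12$ we obtain
\[
\sum_I\hat\zeta^j_t\le\frac{2\ln T}{\eta_j}+\eta_j\sum_I(\hat\zeta^j_t)^2
\le\frac{2K}{\eta_j}+\frac{4\eta_jKT}{\gamma_j}\le\frac{\Delta_j}4 .
\]
For $j=k$ this bound is part of $\EE$. Adding the two bounds gives
$\hat\lambda^I_j(P)\ge-\frac12$, and Claim \ref{clCovered} follows.

The audit extends this lower bound to paths which are not covered, and which the
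master may be unable to find.

\begin{Claim}\label{clAudit}
Suppose that the audit of some round is completed. Let $P^*\in\PP$ and $j\le k$.
If $\lambda_i(P^*)\le\alpha$ for all $i<j$, then $\lambda_j(P^*)\ge-\alpha$.
\end{Claim}

For the analysis, extend each $\hat\lambda_i$ to the uncovered paths by
$\hat\lambda_i=\lambda_i$. This does not change the completed audit, and it defines
$\Find_i$ on all frames. Let $w_i\ge0$ be the sum of the cost vectors of the current
run of level $i$, divided by $\Delta_i$. On $\PP$ it differs from $\lambda_i$ by a
constant. We always apply Proposition \ref{propSearch} with $\delta=k$ and $R=kT$.
Its error term is then at most $9kn$.

We construct guards $g_0=0,g_1,g_2,\ldots$, where $g_i$ is defined as long as
$\lambda_1(P^*),\ldots,\lambda_i(P^*)\le\alpha$, with these properties:
\begin{itemize}
\item[(a)] $g_i(P^*)<\infty$. There is a constant $\kappa_i$ with
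$|\kappa_i|\le i\alpha$ such that
$\lambda_1(P)+\ldots+\lambda_i(P)=g_i(P)+\kappa_i$ whenever $g_i(P)<\infty$.
\item[(b)] If $\hat\Lambda_i(P)$ is finite, so is $g_i(P)$. If $g_i(P)\le B_i$, then
$\hat\Lambda_i(P)$ is finite.
\item[(c)] $\Find_i$ satisfies (H3) for the guard $g_i$ and the bound $B_i$.
\end{itemize}
They are trivial for $i=0$. Assume them for $i=j-1$. By (a), (b) and Claim
\ref{clCovered}, condition (H1) holds for $\hat g=\hat\Lambda_{j-1}$ and
$g=g_{j-1}$. Moreover, whenever $\hat\Lambda_{j-1}(P)$ is finite,
\begin{equation}\label{eqClose}
|\hat\Lambda_{j-1}(P)-g_{j-1}(P)|\le k\alpha+k\le\chi/2 .
\end{equation}
Let $G_j$ be the subgraph of the arcs on which $g_{j-1}\le2\theta_j$. It contains
$P^*$, since $g_{j-1}(P^*)\le2k\alpha$ by (a).

Apply Proposition \ref{propSearch} to the test of level $j$, with $w=w_j$,
$B=B_{j-1}$, and any $\Gamma\in\PP$ lying in $G_j$. Condition (H2) follows from (b)
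and (\ref{eqClose}). Also $g_{j-1}(\Gamma)+\alpha+2k\le3n\theta_j=h$ and
$5nh(r+1)\le\chi\theta_j=B_{j-1}$. So the test returns a path $P$ with
$\lambda_j(P)\le\lambda_j(\Gamma)+9kn$ and $g_{j-1}(P)\le B_{j-1}$. This path was
probed at level $j$ in the final selection, hence it is covered. No payout
condition holds in this round, so Claim \ref{clCovered} gives
\begin{equation}\label{eqLower}
\lambda_j(\Gamma)\ge-1-9kn\ge-\alpha\quad\mbox{for all }\Gamma\in\PP\mbox{ in }G_j .
\end{equation}
For $\Gamma=P^*$ this is the assertion of the claim.

It remains to construct $g_j$ if also $\lambda_j(P^*)\le\alpha$. Let $\pi(v)$ be the
$w_j$-distance from $s$ to $v$ in $G_j$. For each arc $uv$ of $G_j$ with
$\pi(u)<\infty$ put
\[
g_j(uv)=g_{j-1}(uv)+w_j(uv)+\pi(u)-\pi(v),
\]
and put $g_j=\infty$ on all other arcs. Then $g_j\ge g_{j-1}$. Let $\mu$ be the least
value of $\lambda_j$ on the paths of $\PP$ in $G_j$. On these paths,
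$g_j=g_{j-1}+\lambda_j-\mu$. By (\ref{eqLower}) and the assumption on $P^*$ we have
$|\mu|\le\alpha$, which proves (a).

If $\hat\Lambda_j(P)$ is finite, then $g_{j-1}(P)\le2\theta_j$ by (\ref{eqClose}), so
$P$ lies in $G_j$. If $g_{j-1}(P)\le\theta_j/2$, then $\hat\Lambda_j(P)$ is finite,
again by (\ref{eqClose}). This proves (b).

For (c), let $g_j(F[\Gamma])\le B_j$. Apply Proposition \ref{propSearch} to $\Find_j$
with $w=w_1+\ldots+w_j$, $g=g_{j-1}$, $B=\theta_j/2$ and $h=2B_j$. We have just
checked (H2). The two numerical conditions follow from $\alpha+2k\le B_j$ and
$1+10n(r+1)\le\chi/2$. The output $M$ satisfies
$g_{j-1}(F[M])\le B_j+4nB_j\le\theta_j$. So both $F[M]$ and $F[\Gamma]$ lie in $G_j$,
and (a) gives $g_j(M)-g_j(\Gamma)=w(M)-w(\Gamma)\le\alpha$. This proves (c) and
Claim \ref{clAudit}.

Next we count the restarts. Let $N_j$ be the number of runs of level $j$, including
a possibly empty last one. Let $C$ be the total number of payouts.

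\begin{Claim}\label{clCount}
$N_k\le K^{2k}(1+C)$.
\end{Claim}

Let $j>1$ and consider one run of level $j-1$. Suppose that it contains $K$ purges
of level $j$, at times $\tau_1<\ldots<\tau_K$, caused by paths $y_1,\ldots,y_K$. Let
$f_i$ be the function $\lambda_{j-1}$ at time $\tau_i$. It extends to a linear
function on $\mathbb R^m$, since every path leaves $s$ exactly once. By Claim
\ref{clCovered}, $f_i(y_i)>2K\Theta-1$.

For $l>i$, the path $y_l$ was added at some time $\tau>\tau_i$. At that time it was
covered at all levels below $j$, no payout condition held, and
$\hat\Lambda_{j-1}(y_l)\le\Theta$. Its lags at these levels were at least $-1$, so
$\lambda_{j-1}(y_l)\le\Theta+2k$ at time $\tau$. By Claim \ref{clCovered}, its lag at
level $j-1$ is at least $-1$ both up to $\tau_i$ and on $(\tau_i,\tau]$. Hence
$|f_i(y_l)|\le\Theta+2k+1\le2\Theta$.

Take a nontrivial relation among $y_1,\ldots,y_K$ with coefficients in
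$\{-1,0,1\}$, and let $i$ be the first index occurring in it. Applying $f_i$ gives
$f_i(y_i)\le2(K-1)\Theta$, a contradiction.

So each run of level $j-1$ contains at most $K-1$ purges of level $j$, and
therefore at most $K(K-1)$ additions to $Y_j$. Level 1 has no purges and fewer than
$K$ additions. With $N_0=1$ and $C_j$ the number of payouts at level $j$, we get
$N_j\le K^2N_{j-1}+C_j$ for all $j$. This proves Claim \ref{clCount}.

We can now bound the regret of the base together with the cost of exploration,
\[
X=\max_{P\in\PP}\sum_{t=1}^T\big(\beta_t-c_t(P)\big)
+\sum_{t=1}^T\sum_{j=1}^k\sum_{y\in Y_j}\gamma_j\big(c_t(y)-\beta_t\big).
\]

\begin{Claim}\label{clCost}
$X\le\Phi\Delta_k(1+C)$.
\end{Claim}

Fix any $P^*\in\PP$ and consider a round which is not followed by a restart. By
Claim \ref{clAudit}, either $\lambda_j(P^*)>\alpha$ for some $j<k$, or
$\lambda_k(P^*)\ge-\alpha$. In both cases there is a level on whose current run the
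base has regret at most $\alpha\Delta_k$ with respect to $P^*$. Go backwards from
time $T$. Remove such a run if the last remaining round is not followed by a restart,
and remove just that round otherwise. Every removed run begins at time 1 or after a
restart, and there are $N_k-1$ restarts. So the first term of $X$ is at most
$N_k(\alpha+1)\Delta_k$.

For the second term, let $I$ be a run of level $j$ and $y\in Y_j$. We show that
\[
\sum_I(c_t(y)-\beta_t)\le(2K\Theta+3)\Delta_{j-1}.
\]
This is trivial if $j=1$ or $|I|\le1$. Otherwise the purge condition of level $j$
did not hold in the last but one round of $I$. So then
$\lambda_{j-1}(y)\le2K\Theta+1$. By Claim \ref{clCovered}, the rounds before $I$
contribute at least $-1$ to this lag. The last round of $I$ costs at most 1, and the
bound follows. Since $\gamma_j\Delta_{j-1}=500K^3\Delta_k$ and $N_j\le N_k$, the second
term of $X$ is at most $N_k\cdot500kK^4(2K\Theta+3)\Delta_k$. Now Claim \ref{clCost}
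follows from Claim \ref{clCount}.

Finally, the payouts pay for the restarts they cause. Let
$W=\sum_{j<k}\sum_t\eta_j\omega_{j,t}\hat\zeta^j_t$, where $\omega_{j,t}$ is the wealth
at the beginning of round $t$. The conditional mean of $\hat\zeta^j_t$ is at most
$\beta_t$ minus the mean cost of expert $j$. Therefore
$\Expect\,\Reg_T\le\Expect X-\Expect W$. A nonempty run $I$ of level $j$ contributes to
$W$ its final wealth minus $(|I|+1)/T$. The final wealth is positive, and at a payout
it exceeds
\[
\frac1{4k\eta_j}=\frac{\Delta_j}{64kK}\ge\frac{\rho^2\Delta_k}{64kK}\ge\Phi\Delta_k
\]
by (\ref{eqLarge}). Hence $W\ge\Phi\Delta_kC-2k$, whether or not $\EE$ occurs.
Outside $\EE$ we use $X\le2T$. Altogether,
\[
\Expect\,\Reg_T\le\Phi\Delta_k(1+\Expect C)+2-\Phi\Delta_k\,\Expect C+2k
\le2\Phi\Delta_k .
\]
As (\ref{eqLarge}) implies $k\le\log_2T$, this is the asserted bound.

If (\ref{eqLarge}) fails, run the master with the largest number $k'<k$ of levels for
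which it holds. Its value of $\rho$ is at most the cube of the value for $k'+1$
levels. Since (\ref{eqLarge}) fails for $k'+1$, this is $(n\log T)^{O(k')}$, and the
regret is at most $(n\log T)^{O(k')}\sqrt T$. If there is no such $k'$, then
$T\le(n\log T)^{O(1)}$ and any fixed path will do.
\end{Proof}

\section{Costs bounded away from zero}\label{secPositive}

If every arc has a minimum cost, the nearly shortest paths form an acyclic graph,
and one level suffices. We use the following consequence of the main theorem of
Maiti et al.\ \cite{MFJRF25}. On an acyclic graph with path costs in $[-1,1]$, there
is a polynomial time bandit master whose regret in $\ell\le T$ rounds against any
adaptive adversary is at most $\poly(n,\log T)\sqrt\ell$, with probability at least
$1-T^{-2}$.

\begin{Theorem}\label{thPositive}
Suppose that all arc costs are at least a known number $\nu>0$. Then there is a
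master which plays only paths in $\PP$ and, against every adaptive adversary,
satisfies
\[
\Reg_T\le\poly(n,\log T)\big(\sqrt{T/\nu}+\nu^{-2}\big)
\]
with probability $1-O(1/T)$. Its total running time is
$\poly(n,T)+n^{O(\log(n/\nu))}\poly(\log T)$.
\end{Theorem}

\begin{Proof}
Put $\varepsilon=\nu/(90n)$ and $H=\lceil30K^3/\varepsilon^2\rceil$. The master keeps
one pool and begins a new run after each addition, so there are at most $K$ runs.
In round $\tau$ of a run, it explores each pool path with probability
$\min\{\frac1{2K},\frac H\tau\}$. Let $w$ be the sum of the cost vectors of the first
$\tau$ rounds of the run. For $\tau\ge2KH$, all exploration probabilities so far are
at least $H/\tau$. By Freedman's inequality, the importance weighted estimate of
$w(y)$ for a pool path $y$ has error at most $\varepsilon\tau/K$, except with
probability $2e^{-10K}$. Take a union bound over slots and time intervals. Then all
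covered paths are estimated within $\delta=\varepsilon\tau$ at all these times.

In the first $2KH$ rounds of a run, the master plays arbitrarily when it does not
explore. The rest of the run is divided into epochs. An epoch which begins after
$\tau$ rounds has length $\lfloor\nu\tau/10\rfloor$. At its beginning, for each arc
$f$, let $w^f\ge0$ be $w$ with the cost of $f$ lowered by $\nu\tau/2$. Run
$\Search_r$ for $w^f$ on the full frame, with $g=\hat g=0$, $\Rough=\Find_0$,
$h=2\delta$ and $r=\lceil\log_2(1/\varepsilon)\rceil$. If it asks for an uncovered
path, add this path to the pool and begin a new run. Otherwise, Proposition
\ref{propSearch} with $\alpha=0$ and $R=\tau$ shows that the output $P_f$ satisfies
\[
w^f(P_f)\le\min_\PP w^f+\nu\tau/10 .
\]
In particular $w(P_f)\le\min_\PP w+0.6\nu\tau$. As each arc has $w$-cost at least
$\nu\tau$, the $w$-distance from $s$ increases strictly along $P_f$. So the union of
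all $P_f$ is acyclic. During the epoch, the master runs a fresh copy of the algorithm
of \cite{MFJRF25} on this union, in the rounds without exploration.

Let $P$ be a best path for the run up to the end of the epoch. Then
$w(P)\le\min_\PP w+\nu\tau/10$. For each arc $f$ of $P$ we get
$w^f(P_f)\le\min_\PP w-0.3\nu\tau$, which forces $P_f$ to contain $f$. So $P$ lies in
the union. By the ``be the leader'' inequality \cite{KV05}, the costs of these paths
$P$, each on its own epoch, add up to at most the cost of the best path for the
whole run.

There are $O(K\nu^{-1}\log T)$ epochs. By the Cauchy--Schwarz inequality, their
regrets add up to at most $\poly(n,\log T)\sqrt{T/\nu}$. By the Chernoff bound, there
are $O(K^2H\log T)$ initial and exploration rounds with the required probability.
Finally, each epoch and each addition needs at most $m$ searches, which gives the
running time.
\end{Proof}

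\section{Discussion}\label{secDC}

Our results can be summarized as follows.

\begin{quote}\itshape
In every directed graph with nonnegative costs, a master which plays only simple
paths and sees only their total costs can attain regret $T^{\frac12+o(1)}$ against an
adaptive adversary in quasi-polynomial time. It does not need to know the linear
span of the paths.
\end{quote}

All estimates of individual paths in Section \ref{secMaster} come from designated
exploration rounds. This does not conflict with the label efficient lower bound of
order $T^{\frac23}$ discussed in \cite{Pol05}, where each observation has constant
price. Here, observations at finer levels are cheaper. The danger is that the
adversary makes a path alternately cheap and expensive, so that the pools never
settle. The bets remove this danger, since a covered path cannot regain much
ground without causing a payout.

The proof of Theorem \ref{thMain} uses the graph only in Claim \ref{clAudit}, in the
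decomposition of flows, and in the fact that every path leaves $s$ once. It would be
interesting to know which other geometric online optimization problems admit an audit.

In two respects we fall short of what is known for acyclic graphs. First, our
running time is not polynomial. Inequality (\ref{eqHalf}) halves the error at the
price of polynomially many recursive calls, and we do not know whether these calls can
share their work. A procedure with the guarantee of Proposition \ref{propSearch} and
running time $\poly(n,2^r)$ would make Theorem \ref{thMain} polynomial for each fixed
$k$. Second, if arcs may have cost zero, the factor $(n\log T)^{O(\log\log T)}$
remains, since each level loses a polynomial factor. Whether regret
$\poly(n,\log T)\sqrt T$ is attainable in subexponential time in this case is open.

\end{document}
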